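# A Short Proof of the Cesa-Bianchi–Gentile Risk Tail Bound

Claude

*Autonomous unpublished manuscript*

***Abstract*—Cesa-Bianchi and Gentile bounded the risk of a hypothesis selected, by penalized empirical risk, from the run of an arbitrary on-line algorithm. We give a short, self-contained proof of their theorem, for the same selection rule and with smaller constants. The proof uses exchangeability to compare the empirical risks directly with the on-line losses.**

***Index Terms*—Exchangeability, martingales, on-line learning, risk bounds.**

## I. Introduction

An on-line algorithm run on $n$ independent and identically distributed (i.i.d.) examples produces an ensemble of hypotheses, each of which can be tested on the examples it has not yet seen. Cesa-Bianchi and Gentile [4] add a confidence penalty to each of these empirical risks and select the hypothesis with the smallest total. Their main result [4, Theorem 4] bounds its risk in terms of the on-line loss on the best suffix of the sample. In particular, if $M_n$ is the average loss over the whole run, then with high probability the risk is at most

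$$M_n+O\left(\frac{(\ln n)^2}{n}+\sqrt{\frac{M_n\ln n}{n}}\right).$$

They pose the simplification of their analysis as an open problem.

Their proof passes from the empirical risks to the true risks of the ensemble by an oracle inequality, and from the true risks to the on-line losses by Bernstein's inequality for martingales. We show that this detour is unnecessary. Suppose that the unseen examples are revealed, but not their order. The next example is then a uniform draw from among them, so *the conditional mean of the next on-line loss is exactly the empirical risk of the current hypothesis*. One elementary tail bound, applied to two filtrations, now does all the probabilistic work. We need no oracle inequality, no conditional variances, and no bound on upward deviations of the losses.

The study of such conversions goes back to Littlestone [8], and the selection rule refines that of Cesa-Bianchi, Conconi, and Gentile [3]. Other conversions, such as [2], [5], [6], use different output rules. We know of no proof of the theorem besides that of [4] and its conference version.

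From [4] we keep the use of the penalized risk as an upper confidence bound, a union bound over integer levels, and averaging over suffixes. The conditional mean identity is familiar from sampling without replacement (see, e.g., [10]), and Shamir [9] uses it for on-line iterates to obtain bounds in expectation. Aden-Ali, Cherapanamjeri, Shetty, and Zhivotovskiy [1] also combine two filtrations in an on-line to batch argument. They forget the order of the past examples, which requires a symmetric learner. We forget the order of the future ones, which places no restriction on the learner.

*Notation:* An example is a pair $z=(x,y)\in\mathcal X\times\mathcal Y$, and a hypothesis is a map $H$ from $\mathcal X$ to a decision space $\mathcal D$. The loss function is $\ell:\mathcal D\times\mathcal Y\to[0,1]$, and we abbreviate $\ell(H(x),y)$ to $\ell(H,z)$. As usual, losses are assumed jointly measurable in the training examples and the test example.

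## II. A Bound on the Average Empirical Risk

Let $Z_1,\dots,Z_n$ be i.i.d. copies of a random example $Z$, and let $R(H)=\mathbb E\,\ell(H,Z)$ be the risk of a fixed hypothesis $H$. An on-line algorithm generates hypotheses $H_0,\dots,H_{n-1}$, where $H_t$ is determined by $Z_1,\dots,Z_t$. For $0\le t<n$, set

$$\rho_t=\frac1{n-t}\sum_{j=t+1}^n\ell(H_t,Z_j),\qquad \bar\rho_t=\frac1{n-t}\sum_{i=t}^{n-1}\rho_i,\qquad M_{t,n}=\frac1{n-t}\sum_{i=t}^{n-1}\ell(H_i,Z_{i+1}).$$

Thus $\rho_t$ is the empirical risk of $H_t$ on the unseen examples, and $M_{t,n}$ is the average on-line loss on a suffix, with $M_{0,n}=M_n$. Fix $0<\delta\le1$ and define

$$C=\ln\frac{2n(n+2)}{\delta},\qquad u_t(x)=x+\sqrt{\frac{2Cx}{n-t}}+\frac{8C}{3(n-t)}\quad(x\ge0).$$

Note that $C\ge\ln6>3/2$.

Our only tail bound is of a standard type (compare Freedman [7] and Zhang [11]). We prove it in full.

**Lemma 1:** Let $\mathcal F_0\subseteq\dots\subseteq\mathcal F_m$ be $\sigma$-fields, and let $L_j\in[0,1]$ be $\mathcal F_j$-measurable for $1\le j\le m$. Put $S=\sum_jL_j$ and $P=\sum_j\mathbb E[L_j\mid\mathcal F_{j-1}]$. Then

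$$\mathbb P\left(P\ge S+\sqrt{2CS}+\frac{8C}3\right)\le me^{-C}.$$

*Proof:* For $\lambda>0$ and $0\le x\le1$,

$$e^{-\lambda x}\le1-\lambda x+\lambda^2x^2/2\le1-(\lambda-\lambda^2/2)x.$$

Hence $\mathbb E[e^{-\lambda L_j}\mid\mathcal F_{j-1}]\le\exp\big(-(\lambda-\lambda^2/2)\,\mathbb E[L_j\mid\mathcal F_{j-1}]\big)$, and successive conditioning gives

$$\mathbb E\exp\big((\lambda-\lambda^2/2)P-\lambda S\big)\le1.$$

By Markov's inequality and a union bound, with probability at least $1-me^{-C}$ the difference $D=P-S$ satisfies

$$D<\frac{\lambda P}2+\frac C\lambda\qquad\text{for all }\lambda=\sqrt{2C/k},\quad k=1,\dots,m.$$

On this event, choose $k\in\{1,\dots,m\}$ with $P\le k\le P+1$. Then $D<\sqrt{2Ck}\le\sqrt{2C(D+S+1)}$. If $D>0$, squaring gives $(D-C)^2<2CS+(C+1)^2$. So, whatever the sign of $D$,

$$D<\sqrt{2CS}+2C+1\le\sqrt{2CS}+8C/3.\qquad\square$$

The same function $u_t$ therefore controls both a risk and an average of empirical risks.

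**Proposition 2:** For each $0\le t<n$, each of the inequalities

$$R(H_t)<u_t(\rho_t),\tag{1}$$

$$\bar\rho_t<u_t(M_{t,n})\tag{2}$$

fails with probability at most $(n-t)e^{-C}$.

Inequality (1) is an ordinary hold-out bound. Inequality (2) is where we depart from [4, Proposition 2] and [11], which bound the average of the true risks instead.

*Proof:* We apply Lemma 1 twice with $m=n-t$, and divide by $m$.

For (1), take $L_j=\ell(H_t,Z_{t+j})$ and $\mathcal F_j=\sigma(Z_1,\dots,Z_{t+j})$. Then $S=m\rho_t$ and, by independence, $P=mR(H_t)$.

For (2), let $\mathcal G_i$ be the $\sigma$-field of events $\{(Z_1,\dots,Z_n)\in E\}$, where $E$ is measurable and invariant under permutations of the last $n-i$ coordinates. Then $\mathcal G_0\subseteq\dots\subseteq\mathcal G_n$, and $Z_1,\dots,Z_i$ and $\rho_i$ are $\mathcal G_i$-measurable. For $G\in\mathcal G_i$ and $j>i$, swapping $Z_{i+1}$ with $Z_j$ preserves $G$, $H_i$, and the law of the sample. Therefore

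$$\mathbb E[\mathbf 1_G\,\ell(H_i,Z_{i+1})]=\mathbb E[\mathbf 1_G\,\ell(H_i,Z_j)].$$

Averaging over $j=i+1,\dots,n$ shows that

$$\mathbb E[\ell(H_i,Z_{i+1})\mid\mathcal G_i]=\rho_i.\tag{3}$$

Now take $L_j=\ell(H_{t+j-1},Z_{t+j})$ and $\mathcal F_j=\mathcal G_{t+j}$. Then $S=mM_{t,n}$ and, by (3), $P=m\bar\rho_t$. $\square$

## III. Bounding the Risk of the Selected Hypothesis

The hypothesis analyzed in [4, Theorem 4] is

$$\hat H=H_{\hat T},\qquad\hat T\in\operatorname*{argmin}_{0\le i<n}u_i(\rho_i).\tag{4}$$

Indeed, $u_i(x)-x$ is the penalty denoted there by $\mathcal E_{\delta/2}(x,i)$. Ties may be broken by any measurable rule.

It remains to compare the minimum in (4) with an average, which is a deterministic matter. Define the increasing functions

$$g_t(x)=x+2\sqrt{\frac{2Cx}{n-t}}+\frac{8C}3\,\frac{\ln(n-t)+1}{n-t}\qquad(x\ge0).$$

**Lemma 3:** For every sample and every $0\le t<n$,

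$$\min_{0\le i<n}u_i(\rho_i)\le g_t(\bar\rho_t).$$

*Proof:* Call the minimum $U$, and let $r_i=\min_{j\le i}\rho_j$. Choosing $j\le i$ with $\rho_j=r_i$, we get $U\le u_j(r_i)\le u_i(r_i)$. Write $m=n-t$, and let $\langle\cdot\rangle$ denote the average over $i=t,\dots,n-1$. Then

$$U\le\langle r_i\rangle+\sqrt{2C}\left\langle\frac{\sqrt{r_i}}{\sqrt{n-i}}\right\rangle+\frac{8C}3\left\langle\frac1{n-i}\right\rangle.$$

The first average is at most $\bar\rho_t$, and the last is at most $(\ln m+1)/m$. In the middle one, $a_i=\sqrt{r_i}$ is nonincreasing and $b_i=1/\sqrt{n-i}$ is increasing. Expanding $\sum_{i,j}(a_i-a_j)(b_i-b_j)\le0$ gives Chebyshev's sum inequality $\langle a_ib_i\rangle\le\langle a_i\rangle\langle b_i\rangle$. Finally, $\langle a_i\rangle\le\sqrt{\bar\rho_t}$ by concavity, and $\langle b_i\rangle=\frac1m\sum_{k=1}^mk^{-1/2}\le2/\sqrt m$. $\square$

We can now prove the main result.

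**Theorem 4:** For any on-line algorithm, any loss with values in $[0,1]$, any $n\ge1$, and any $0<\delta\le1$, the hypothesis (4) satisfies

$$\mathbb P\left(R(\hat H)\ge\min_{0\le t<n}g_t\big(u_t(M_{t,n})\big)\right)\le\frac\delta2.\tag{5}$$

In particular, with

$$A=\ln\frac{2n(n+3)}\delta,\qquad f_t(x)=x+\frac{11C}3\,\frac{\ln(n-t)+1}{n-t}+2\sqrt{\frac{2Cx}{n-t}},$$

we have

$$\mathbb P\left(R(\hat H)\ge\min_{0\le t<n}f_t\left(M_{t,n}+\frac{36A}{n-t}+2\sqrt{\frac{M_{t,n}A}{n-t}}\right)\right)\le\delta.\tag{6}$$

Statement (6) is exactly [4, Theorem 4]. In (5), the constants $11/3$ and $36$ both become $8/3$, the factor $2$ in the argument of $f_t$ becomes $\sqrt2$, and the failure probability is halved.

*Proof:* By Proposition 2, inequalities (1) and (2) hold for all $t$ simultaneously, except with probability at most

$$2\sum_{t=0}^{n-1}(n-t)e^{-C}=n(n+1)e^{-C}\le\frac\delta2.$$

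When they hold, we use (1), (4), Lemma 3, and (2) in turn to obtain, for every $t$,

$$R(\hat H)<u_{\hat T}(\rho_{\hat T})=\min_{0\le i<n}u_i(\rho_i)\le g_t(\bar\rho_t)\le g_t\big(u_t(M_{t,n})\big).$$

This proves (5). Since $C\le A$, the argument of $f_t$ in (6) is at least $u_t(M_{t,n})$. As $f_t$ is increasing and $f_t\ge g_t$, (6) follows. $\square$

## IV. Discussion, Conclusions, and Open Problems

Identity (3) ties the quantity that the rule minimizes directly to the quantity that appears in the bound. Besides shortening the analysis, the resulting proof avoids two gaps in the printed proof of [4, Theorem 4].

First, the oracle inequality [4, Lemma 3] has a factor $2$ in front of its penalty, which is missing when the lemma is applied in [4, (10)]. Restoring it would double the penalty terms of $f_t$. Our argument pays the penalty only once, and so confirms the theorem with its published constants.

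Second, the averaging step in [4] uses

$$\frac1m\sum_{k=1}^m\sqrt{\frac{x_k}k}\le2\sqrt{\frac{\bar x}m},$$

where $\bar x$ is the mean of $x_1,\dots,x_m\in[0,1]$. This fails for $x_k=1/k$ as soon as $\sum_{k\le m}1/k>4$. The running minimum in Lemma 3 supplies the monotonicity that makes the step valid.

Proposition 2 also gives a more readable bound with one logarithm fewer. Expanding the square shows that

$$u_i(x)\le\left(\sqrt x+\sqrt{\frac{8C}{3(n-i)}}\right)^2.\tag{7}$$

Suppose that (1) and (2) hold for all $t$. Then $\sqrt{R(\hat H)}<\sqrt{u_i(\rho_i)}$ for every $i$. Apply (7), average over $i=t,\dots,n-1$ using the last two estimates in the proof of Lemma 3, and then apply (2) and (7). This gives

$$\sqrt{R(\hat H)}<\sqrt{\bar\rho_t}+2\sqrt{\frac{8C}{3(n-t)}}\le\sqrt{M_{t,n}}+3\sqrt{\frac{8C}{3(n-t)}}.$$

Hence, with probability at least $1-\delta/2$,

$$R(\hat H)<\min_{0\le t<n}\left(\sqrt{M_{t,n}}+\sqrt{\frac{24C}{n-t}}\right)^2.$$

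For fixed $\delta$ and bounded cumulative loss $nM_n$, the same hypothesis $\hat H$ thus has risk $O((\ln n)/n)$, where (6) gives $O((\ln n)^2/n)$.

Two other questions raised in [4] are not addressed here: whether the remaining $\ln n$ can be replaced by a logarithm of the cumulative loss, and what lower bounds hold.
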